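# A Sharp Sparsity Threshold for Low-lying Eigenvectors via a Selected Triangularized Orthogonalization-free Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurate an unknown sparse approximation must be for the low-lying eigenvectors of a huge sparse symmetric matrix to be computable at polynomial cost. Suppose that the matrix is normalized, that its lowest $p+1$ eigenvalues are separated by $\Delta$, and that guesses of overlap at least $\gamma$ are given, where $\gamma\le 1/3$. Let $\eta_s$ be the least total error in the $p$ lowest eigenvalues attained by a principal submatrix of size at most $s$. The threshold is $\eta_s=\gamma^2\Delta$, with constant exactly one. A fixed factor below it, a restarted triangularized orthogonalization-free method (TriOFM) finds an adequate submatrix at a polynomial cost independent of the matrix size. A fixed factor above it, every randomized algorithm must read $\exp(\Omega(\Delta^{-1/2}))$ columns in the worst case as $\Delta\to0$.

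When $\eta_s\le\gamma^2\Delta/3600$, no restart is needed. TriOFM with greedy selection of entries, run one column after another, reaches eigenvalue error $O(\eta_s+\varepsilon)$ after reading $\widetilde O(ps/(\gamma^2\Delta))$ columns. For $p=1$ and unrestricted column sparsity, this count is optimal among deterministic algorithms up to logarithms.

## 1 Introduction

The eigenvalue problems of full configuration interaction (FCI) are often too large for even one dense vector to be stored. They are solved in practice because each column of the matrix is sparse and cheap to generate, and because the desired eigenvectors are concentrated on few entries. The positions of those entries are unknown, so a solver has to find them.

Gao, Li and Lu designed TriOFM for this setting [8]. It starts from the objective
$$f(X)=\|A+XX^\top\|_F^2,\qquad X\in\mathbb R^{n\times p},\tag{1.1}$$
and alters the gradient so that the columns of $X$ tend to individual eigenvectors, which keeps their sparsity. In [9] they proved convergence from almost every initial point in a large bounded set, without a rate. The iterates in that theorem are dense, so the sparsity of the limit brings no saving. They expected a coordinate-wise version to turn sparsity into speed and low memory [8, Section 3].

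We prove such a result, and we find the point beyond which no algorithm can deliver it.

### 1.1 Related Work

Growing a set of important indices is the principle of selected configuration interaction [14]. Coordinate descent solvers for ground and excited states are developed in [18, 19]. Our selection rule belongs to this tradition, and the contribution lies in its analysis.

Dimension-free guarantees exist in several settings. Yuan and Zhang [21] analyze the truncated power method. For an exactly $s$-sparse extreme eigenvector, their condition asks for about $s/(\gamma\Delta)^2$ retained entries in each iteration. Ma [16] combines thresholding with orthogonal iteration in a spiked covariance model. Dahmen, Rohwedder, Schneider and Zeiser [3] obtain optimal approximation rates for an adaptive eigensolver with a good initial vector. Random sparsification is applied to excited states in [11]. Dimension-independent eigenvalue approximation is also the subject of a recent preprint by Hajlasz, Musco, Weare and Webber [12]. We have not been able to compare its theorems with ours, and we claim no priority for dimension independence as such.

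Without a sparsity assumption, estimating a ground energy to inverse-polynomial precision from a guess is as hard as quantum computation [6]. We know of no earlier work that locates the transition between these two regimes.

Our proofs borrow several ideas.

- Treating direction and length separately, and giving each column its own energy, follows [9], whose first proof builds on the noisy power method [13].
- Inequality (5.1) is an eigenvalue analogue of a standard estimate for greedy convex optimization [17].
- The hard matrices use the Feynman–Kitaev encoding of a computation [15] and the Forrelation problem [1, 2].
- The averaging over blocks in Appendix A is a standard direct-sum argument; compare [10].

### 1.2 Our Contributions

All results assume a normalized spectrum, gaps at least $\Delta$, and guesses of overlap at least $\gamma$ (Assumption 2.1). Nothing is assumed about the signs of the entries or the sparsity of the unwanted eigenvectors.

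First, we prove that selected TriOFM converges from such guesses when $\eta_s\le\gamma^2\Delta/3600$ (Theorem 3.6). The guesses need not lie in a region of local convergence. Each column takes $O(\Delta^{-1}\log(p/\varepsilon))$ steps and gains $\widetilde O(s/\gamma^2)$ entries per step. The final error in (1.1) is at most $2\eta_s+\varepsilon$, with no amplification from one column to the next.

Second, for $\gamma\le1/3$ and every $p$, the threshold is exactly $\gamma^2\Delta$ (Theorem 4.1). The cost is polynomial when $\eta_s\le(1-\tau)\gamma^2\Delta$. Under the promise $\eta_s\le(1+\tau)\gamma^2\Delta$ with $\Delta$ small, any algorithm that accesses $A$ by columns needs $d^{\Omega(\tau/\sqrt\Delta)}$ of them. Here $d\ge5$ bounds the number of nonzeros per column.

Third, for $p=1$ and unrestricted $d$, the column count of Theorem 3.6 is optimal up to logarithms among deterministic algorithms. Randomization saves at most a further arbitrarily small power of $s$ (Theorem 4.2).

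### 1.3 Organization

Section 2 recalls TriOFM and adds the selection step. Section 3 proves its convergence, and Section 4 treats the threshold and optimality. The lemmas are proved in Section 5, and the lower bound on the column count in Appendix A. The paper contains no numerical experiments.

## 2 TriOFM Revisit

| Notation | Explanation |
|---|---|
| $n,\ p,\ d$ | Matrix size, number of desired eigenpairs ($p<n$), and maximal number of nonzeros in a column of $A$. |
| $\lambda_i,\ u_i,\ U_i$ | Eigenvalues of $A$ in increasing order, orthonormal eigenvectors, and $(u_1,\dots,u_i)$. |
| $x_i,\ X_i$ | Column $i$ of $X$, and $(x_1,\dots,x_i)$. |
| $P_S,\ A_S$ | Coordinate projection and principal submatrix for an index set $S$. Vectors on $S$ are padded with zeros. |
| $m,\ T$ | Indices selected per step, and steps per column. |

*Table 1: Notations.*

**Assumption 2.1.** The spectrum of the symmetric matrix $A$ lies in $[-1,-\frac12]$, and $\lambda_{i+1}-\lambda_i\ge\Delta>0$ for $i\le p$. Unit vectors $v_1,\dots,v_p$ with $|v_i^\top u_i|\ge\gamma>0$ are given.

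Any symmetric matrix of norm at most $\rho$ is brought into this range by $A\mapsto(A/\rho-3I)/4$. We often use
$$b-a\le a^2-b^2\le2(b-a)\qquad\text{for }-1\le a\le b\le-\tfrac12.\tag{2.1}$$

We measure sparsity variationally:
$$\eta(S)=\sum_{i\le p}\bigl(\lambda_i(A_S)-\lambda_i\bigr),\qquad \eta_s=\min_{p\le|S|\le s}\eta(S).$$
By interlacing, each summand is nonnegative and does not increase when $S$ grows.

If $\|U_p-P_SU_p\|_F\le\delta<1$, the trial space spanned by $P_SU_p$ gives $\eta(S)\le(\lambda_n-\lambda_1)\delta^2\le\delta^2/2$. In particular, $\eta_s$ decays like a power of $s$ whenever the $k$-th largest entry of each $u_i$ is $O(k^{-a})$ with $a>1/2$.

For $X$ with $k$ columns, the error in the objective is
$$\mathcal E(X)=f(X)-\sum_{j>k}\lambda_j^2=\sum_{j\le k}\lambda_j^2+2\operatorname{tr}(X^\top AX)+\|X^\top X\|_F^2.\tag{2.2}$$
It is nonnegative by the Eckart–Young theorem [4].

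TriOFM moves $X$ along $-g(X)$, where $g(X)=AX+X\operatorname{triu}(X^\top X)$. Column $i$ of $g$ is
$$g_i=\bigl(A+X_{i-1}X_{i-1}^\top\bigr)x_i+\|x_i\|^2x_i.$$
We keep this direction and restrict it to a growing index set.

**Selected TriOFM.** For $i=1,\dots,p$:

1. Let $S$ index the $m$ largest entries of $v_i$, and set $x_i=P_Sv_i/\|P_Sv_i\|$.
2. Repeat $T$ times: add to $S$ the indices of the $m$ largest entries of $g_i$ outside $S$, then set $x_i\leftarrow x_i-\frac16P_Sg_i$.
3. Lock $x_i$.

"Largest" refers to absolute value. Ties are broken arbitrarily, zero entries may be skipped, and all entries are taken if fewer than $m$ are available. No orthogonalization occurs.

The columns are released one after another, and we make no claim about simultaneous updates. Assumption 2.1 allows $v_1=v_2$, in which case the simultaneous flow $\dot X=-g(X)$ keeps the first two columns parallel.

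Our main cost is the number of distinct columns of $A$ that are *read*, where a read returns all nonzeros of one column. An algorithm *solves* an instance if, with probability at least $2/3$, it returns unit vectors $\hat u_i$ with $|\hat u_i^\top u_i|\ge0.9$ for all $i\le p$. In the lower bounds, all computation other than reading is free.

## 3 Global Convergence Analysis of Selected TriOFM

The danger in selection is that the omitted part of the gradient may cancel a small overlap with the target. Each omitted entry, however, is at most $m^{-1/2}$ times the norm of the retained part. The squares of those norms sum to at most a constant times the decrease in energy. So the total damage over the whole run is about $\sqrt{s/m}$, and depends on the gap only through a logarithm. We track the overlap with a sparse trial vector instead of the eigenvector, which is why a variational assumption suffices.

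We first describe one column. Let $B$ be symmetric with $\|B\|\le1$ and eigenvalues $\nu_1\le\nu_2\le\cdots$, where $\nu_1\le-\frac12$. Let $S_0\subseteq S_1\subseteq\cdots$, let $x^{(0)}$ be a unit vector supported in $S_0$, and let
$$x^{(t+1)}=x^{(t)}-\tfrac16P_{S_{t+1}}\bigl(Bx^{(t)}+\|x^{(t)}\|^2x^{(t)}\bigr).\tag{3.1}$$
Write
$$z_t=\frac{x^{(t)}}{\|x^{(t)}\|},\qquad E_t=z_t^\top Bz_t,\qquad \xi_t=E_t-\nu_1,$$
$$r_t=Bz_t-E_tz_t,\qquad h_t=P_{S_{t+1}}r_t,\qquad \mu_t=\|x^{(t)}\|^2+E_t.$$
The column energy is $F(x)=2x^\top Bx+\|x\|^4$, so that $F(x^{(t)})=\mu_t^2-E_t^2$. When $B=A+X_{i-1}X_{i-1}^\top$,
$$\mathcal E(X_i)=\mathcal E(X_{i-1})+\lambda_i^2+F(x_i).\tag{3.2}$$

Lemmas 3.1 and 3.2 hold for arbitrary sets $S_t$, and Lemma 3.3 uses the selection rule. Lemmas 3.4 and 3.5 connect successive columns; they use only the spectral part of Assumption 2.1.

**Lemma 3.1.** For all $t$ we have $0<\|x^{(t)}\|\le1$, and there is $\beta_t\in[\frac17,\frac14]$ with
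$$z_{t+1}=\frac{z_t-\beta_th_t}{\sqrt{1+\beta_t^2\|h_t\|^2}},\qquad E_{t+1}\le E_t-\beta_t\|h_t\|^2.$$
If $E_{t_1}\le-\frac38$, then for all $t\ge21t_1$,
$$F(x^{(t+1)})\le F(x^{(t)})-\tfrac19\bigl(\mu_t^2+\|h_t\|^2\bigr).\tag{3.3}$$

**Lemma 3.2.** Let $0<\sigma\le\frac18$, and let $w$ be a unit vector with $|w^\top z_0|\ge\gamma_0>0$. Suppose that, whenever $\xi_t>\sigma$,
$$|w^\top(h_t+\xi_tz_t)|\le\frac{\gamma_0}{6}\left(\xi_t+\frac{\|h_t\|}{\sqrt{\log(2/\sigma)}}\right).\tag{3.4}$$
Then $\xi_t\le\sigma$ for all $t\ge t_1:=\lceil8\sigma^{-1}\log(3/\gamma_0)\rceil$.

**Lemma 3.3.** Let the sets $S_t$ follow the selection rule, and let $\nu_2-\nu_1\ge4\sigma$ with $0<\sigma\le\frac18$. Let $w$ be a unit vector with at most $s$ nonzeros such that
$$|w^\top z_0|\ge\gamma_0,\qquad w^\top Bw-\nu_1\le\frac{\gamma_0^2\sigma}{36},\qquad m\ge\frac{36s}{\gamma_0^2}\log\frac2\sigma .$$
Then, for $0<\varepsilon\le1$ and $t\ge21t_1+9\sigma^{-1}\log(2/\varepsilon)$, with $t_1$ as in Lemma 3.2,
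$$F(x^{(t)})\le-(w^\top Bw)^2+\varepsilon.$$

**Lemma 3.4.** Let $i\le p$, $\mathcal E(X_{i-1})\le\omega\le\frac14$, and $B=A+X_{i-1}X_{i-1}^\top$.

1. We have $\|B\|\le1$, $\ \lambda_i-\mathcal E(X_{i-1})\le\nu_1\le\lambda_i$, and $\nu_2\ge\lambda_{i+1}-\omega$.
2. Every unit vector $w$ with $X_{i-1}^\top w=0$ satisfies $\|U_{i-1}^\top w\|^2\le\omega/\Delta$.
3. If also $\mathcal E(X_i)\le\omega$, then $\min_\pm\|x_i\pm\sqrt{-\lambda_i}\,u_i\|^2\le40\omega/\Delta$.

**Lemma 3.5.** Let $\eta(S)\le\Delta/9$, and let $w_1,\dots,w_p$ be the lowest orthonormal eigenvectors of $A_S$. For $i\le p$:

1. Every unit $w\in\operatorname{span}(w_1,\dots,w_i)$ satisfies $\|w-U_iU_i^\top w\|^2\le\eta(S)/\Delta$.
2. We have $\sin^2\angle(w_i,u_i)\le\eta(S)/\Delta$.

**Theorem 3.6.** Let Assumption 2.1 hold, and let $\eta_s$ and $\varepsilon>0$ both be at most $\gamma^2\Delta/3600$. Take
$$m\ge\frac{144\,s}{\gamma^2}\log\frac{16}{\Delta},\qquad T\ge\frac{800}{\Delta}\log\frac{2p}{\varepsilon},$$
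and put $\omega=2\eta_s+\varepsilon$. Then the output of selected TriOFM satisfies, for every $i\le p$,
$$\mathcal E(X_i)\le\omega,\qquad \min_\pm\bigl\|x_i\pm\sqrt{-\lambda_i}\,u_i\bigr\|^2\le\frac{40\omega}{\Delta},\qquad |\hat\lambda_i-\lambda_i|\le2\omega,$$
where $\hat\lambda_i=-\sqrt{-F(x_i)}$ with $F$ as in (3.2).

The method reads at most $pm(T+1)$ columns of $A$, and $X$ has at most that many nonzeros. After step 1, it uses $O(p(d+p)mT^2)$ arithmetic operations and table look-ups in total.

*Proof.* Let $J$ attain $\eta_s$, and write $\theta_i=\lambda_i(A_J)$. We prove by induction that
$$\mathcal E(X_i)\le\sum_{j\le i}(\lambda_j^2-\theta_j^2)+\frac{i\varepsilon}{p}.\tag{3.5}$$
By (2.1), the right side is at most $\omega\le\gamma^2\Delta/1200$. The case $i=0$ is trivial.

Assume (3.5) for $i-1$. Set $B=A+X_{i-1}X_{i-1}^\top$, $\sigma=\Delta/8$ and $\gamma_0=\gamma/2$. By Lemma 3.4, column $i$ follows (3.1) with $\|B\|\le1$, $\nu_1\le-\frac12$ and $\nu_2-\nu_1\ge\Delta-\omega\ge4\sigma$.

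The span of the lowest $i$ eigenvectors of $A_J$ contains a unit vector $w$ with $X_{i-1}^\top w=0$. This vector has at most $s$ nonzeros, and $w^\top Bw=w^\top Aw\le\theta_i$. Lemma 3.4(1), (2.1) and the induction hypothesis give
$$w^\top Bw-\nu_1\le\theta_i-\lambda_i+\mathcal E(X_{i-1})\le\omega\le\gamma_0^2\sigma/36 .$$

By Lemmas 3.4(2) and 3.5(1), $\sin^2\angle(w,u_i)\le(\omega+\eta_s)/\Delta$. Hence $\min_\pm\|w\pm u_i\|^2\le3\omega/\Delta\le\gamma^2/400$. The entries of $v_i$ dropped in step 1 are at most $m^{-1/2}$, and $\|w\|_1\le\sqrt s$. Therefore
$$|w^\top z_0|\ge\gamma-\gamma/20-\sqrt{s/m}\ge\gamma_0 .$$

Apply Lemma 3.3 with tolerance $\varepsilon/p$. The number of steps it requires is
$$21\lceil64\Delta^{-1}\log(6/\gamma)\rceil+72\Delta^{-1}\log(2p/\varepsilon),$$
which is at most $T$ because $(6/\gamma)^2\le1/\varepsilon$. We obtain $F(x_i)\le-\theta_i^2+\varepsilon/p$, and (3.2) yields (3.5).

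The eigenvector bound is Lemma 3.4(3). By (3.2), $|F(x_i)+\lambda_i^2|\le\omega$, which gives the eigenvalue bound. Finally, each column of $X$ has at most $m(T+1)$ nonzeros, so each of the $pT$ steps costs $O((d+p)mT)$. ∎

## 4 Sharp Threshold and Optimality

For $p=1$, the quantity $\gamma^2\Delta$ has a simple meaning. A vector with energy error below $\gamma^2\Delta$ makes an angle less than $\arcsin\gamma$ with $u_1$, so it cannot be orthogonal to the guess. Above this level it can be. The next theorem shows that this geometric boundary is also the computational one.

**Theorem 4.1.** Let $0<\tau<1$, $\gamma\le\frac13$ and $s\ge p$, and consider instances satisfying Assumption 2.1.

(a) If $\eta_s\le(1-\tau)\gamma^2\Delta$, the restarted method of Section 4.1 finds a set $S$ with $\eta(S)\le\gamma^2\Delta$, and the lowest eigenvectors of $A_S$ solve the instance. Both $|S|$ and the number of columns read are polynomial in $s,1/\gamma,1/\Delta,1/\tau$. Once the guesses are truncated, the work to find $S$ is polynomial in these quantities and $d$. None of the bounds involves $n$.

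(b) There is an absolute constant $c>0$ such that the following holds for $d\ge5$ and $\Delta\le\min\{c\tau^2,1/(4p)\}$. Every randomized algorithm that solves all instances with at most $d$ nonzeros per column and $\eta_s\le(1+\tau)\gamma^2\Delta$ reads at least $d^{\,c\tau/\sqrt\Delta}$ columns in the worst case.

The guesses in (b) are coordinate vectors. For $p=1$, the Lanczos method started from such a guess reads $d^{O(\log(1/\gamma)/\sqrt\Delta)}$ columns with no assumption on $\eta_s$. So for fixed $\gamma$ and $\tau$, sparsity above the threshold improves the exponent by at most a constant factor.

**Theorem 4.2.** Let $p=1$, and place no restriction on $d$. For each $\tau\in(0,1)$ there is $c>0$ with the following property. Suppose that
$$\gamma,\Delta\le c,\qquad 0<\eta\le\Delta/2,\qquad \bar s:=s/\log(\Delta/\eta)\ge1/c.$$
Then every randomized algorithm that solves all instances satisfying Assumption 2.1 and $\eta_s\le\eta$ reads at least $c\,\bar s^{\,1-\tau}/(\gamma^2\Delta)$ columns in the worst case. For deterministic algorithms, the statement also holds with $\tau=0$.

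The choice $\eta=\gamma^2\Delta/3600$ gives the class of Theorem 3.6. The normalized output of that theorem solves the instance, since its angle to $u_1$ has squared sine at most $1/15$. Theorem 4.2 is proved in Appendix A.

### 4.1 Proof of Theorem 4.1(a)

Set
$$\sigma=10^{-5}\frac{\tau^2\gamma^2\Delta}{p},\qquad\gamma_0=\frac{\tau\gamma}4,\qquad m=\Bigl\lceil\frac{36s}{\gamma_0^2\sigma^2}\Bigr\rceil,\qquad T=21t_1+\Bigl\lceil9\log\frac2\sigma\Bigr\rceil,$$
with $t_1$ as in Lemma 3.2.

The restarted method uses one set $S$ for all columns. Initially $S$ indexes the $m$ largest entries of every $v_i$, and is padded if necessary so that $|S|>p$. A *pass* keeps $S$ fixed. For $i=1,\dots,p$, it starts from $x_i=P_Sv_i/\|P_Sv_i\|$ and takes $T$ steps $x_i\leftarrow x_i-\frac16P_Sg_i$. At each step it *marks* the $m$ largest entries of $g_i$ outside $S$. The marked indices join $S$ when the pass ends.

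We perform $s+1$ passes, so the cost bounds are immediate.

Let $J$ attain $\eta_s$. An index is marked in at most one pass, so some pass marks no index of $J$. Fix that pass and its set $S$. Let $A'=A_{S\cup J}$, with eigenpairs $(\theta_i,u_i')$, and let $\mathcal E'$ be (2.2) for $A'$.

Since $\eta(S\cup J)\le\eta_s$, the first $p$ gaps of $A'$ are at least $\Delta/2$. Lemma 3.5(2) gives $\sin\angle(u_i',u_i)\le\gamma':=\gamma\sqrt{1-\tau}$. Adding angles,
$$|v_i^\top u_i'|\ge\gamma\sqrt{1-\gamma'^2}-\gamma'\sqrt{1-\gamma^2}\ge\frac{\gamma^2-\gamma'^2}{2\gamma}=\frac{\tau\gamma}2 .$$

We claim that $\mathcal E'(X_i)\le3i\sigma$ in this pass. Assume the claim for $i-1$. Let $w$ be a lowest unit eigenvector of $B=A'+X_{i-1}X_{i-1}^\top$. Lemma 3.4, applied to $A'$, gives $\|B\|\le1$ and $\nu_1\le\theta_i$.

By (3.2), appending the column $\sqrt{-\nu_1}\,w$ to $X_{i-1}$ does not increase $\mathcal E'$. Lemma 3.4(3) and $\sqrt{\nu_1\theta_i}\ge\frac12$ then give
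$$\min_\pm\|w\pm u_i'\|^2\le480p\sigma/\Delta\le(\tau\gamma/8)^2 .$$
Outside $S$, the vector $w$ has at most $s$ nonzeros and the entries of $v_i$ are at most $m^{-1/2}$. Hence $|w^\top z_0|\ge\frac38\tau\gamma-\sqrt{s/m}\ge\gamma_0$.

Column $i$ follows (3.1) on $\mathbb R^{S\cup J}$ with $S_t\equiv S$. Outside $S$ we have $g_i=Ax_i$, so the unmarked entries of $g_i$ there are at most $\|x_i\|/\sqrt m$. Thus $r_t-h_t$, which is supported in $J\setminus S$, has norm at most $\sqrt{s/m}$. Since $r_t+\xi_tz_t=(B-\nu_1I)z_t$ is orthogonal to $w$,
$$|w^\top(h_t+\xi_tz_t)|\le\sqrt{s/m}\le\gamma_0\sigma/6 .$$
Lemma 3.2 gives $\xi_t\le\sigma$ for $t\ge t_1$.

For $t\ge21t_1$, put $\Phi_t=F(x^{(t)})+\nu_1^2$. Then $\Phi_t\le\min\{2,\ \mu_t^2+2\sigma\}$. By (3.3), $\Phi_{t+1}-2\sigma\le\frac89(\Phi_t-2\sigma)$, so $\Phi_T\le3\sigma$. Together with (3.2) and $\theta_i^2\le\nu_1^2$, this proves the claim.

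The matrix $X_p$ is supported in $S$, and (2.2) for $A_S$ is nonnegative. Subtracting it from (2.2) for $A'$ gives
$$\sum_{i\le p}\bigl(\theta_i^2-\lambda_i(A_S)^2\bigr)\le3p\sigma .$$
By (2.1), $\eta(S)\le\eta_s+3p\sigma\le\gamma^2\Delta$. Later passes only enlarge $S$. By Lemma 3.5(2), the eigenvectors of the final $A_S$ have overlaps at least $\sqrt{8/9}>0.9$ with the $u_i$. ∎

### 4.2 Proof of Theorem 4.1(b)

The hard matrix behaves like a $2\times2$ matrix on two coordinates, one known and one hidden. They are coupled through a long chain of sparse orthogonal maps.

**The matrices.** Put $\epsilon=\tau/20$ and $k=\lfloor\tau/(2400\sqrt\Delta)\rfloor$. For small $c$ we have $k\ge12$. Let $D$ be the largest power of two with $2D+1\le d$, so that $D\ge d^{1/3}$. Let $N=D^k$ and $L=3k+3$.

The normalized Walsh–Hadamard matrix $H$ of size $N$ is a $k$-fold tensor power. It is therefore a product of $k$ orthogonal matrices with $D$ nonzeros in each row and column. For $\zeta,\zeta'\in\{\pm1\}^N$, factor
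$$H\operatorname{diag}(\zeta')\,H\operatorname{diag}(\zeta)\,H=O_L\cdots O_2$$
into these $3k$ sparse factors and the two diagonal ones. Let $\ell\in\{1,\dots,N\}$, and suppose that
$$\phi:=e_\ell^\top O_L\cdots O_2e_1\ge\tfrac14.$$

Define $\mu>0$, $\vartheta\in(0,\pi/2)$ and $\omega$ by
$$\mu^2=\epsilon/L,\qquad\sin^2\vartheta=(1+\epsilon)\gamma^2,\qquad\omega=16(1+3\epsilon)\Delta .$$
The choice of $k$ gives $20L^2\omega\le\epsilon^2$.

For $y=(a,y_1,\dots,y_L,b)$ with $a\in\mathbb R$ and $y_l,b\in\mathbb R^N$, put $a'=(y_L)_\ell/(\mu\phi)$ and
$$q_0=\|y_1-\mu ae_1\|^2+\sum_{l=2}^L\|y_l-O_ly_{l-1}\|^2,$$
$$q=q_0+\omega\,(a'\cos\vartheta-b_\ell\sin\vartheta)^2+\sum_{j\ne\ell}b_j^2 .$$
The matrix $Q$ of the form $q$ has at most $2D+1$ nonzeros per column. It satisfies $0\preceq Q\preceq4I$, by $\|x-x'\|^2\le2\|x\|^2+2\|x'\|^2$ and $\omega/(\mu\phi)^2\le1$.

Let $A$ be the direct sum of $-\frac34I+Q/16$ and the diagonal matrix with entries $-\frac34-j\Delta$ for $1\le j<p$. The first $p-1$ guesses are the exact eigenvectors, and $v_p$ is the coordinate vector of $a$.

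**The promises hold.** The kernel of $Q$ is spanned by the vector with $a=\sin\vartheta$, $b=e_\ell\cos\vartheta$ and $q_0=0$. Its squared norm is $1+\epsilon\sin^2\vartheta$. So $|v_p^\top u_p|\ge\gamma$, and the coordinate $b_\ell$ carries at least $0.87$ of the squared norm of $u_p$.

For the gap, note that $\|y_l-\mu aO_l\cdots O_2e_1\|\le\sqrt{Lq_0}$ for every $l$. Hence
$$|a-a'|\le4L\sqrt{q_0/\epsilon},\qquad\sum_l\|y_l\|^2\le2\epsilon a^2+2L^2q_0 .$$
On the hyperplane $a\sin\vartheta+b_\ell\cos\vartheta=0$, the Cauchy–Schwarz inequality gives
$$a^2+b_\ell^2=(a\cos\vartheta-b_\ell\sin\vartheta)^2\le\Bigl(\frac1\omega+\frac{16L^2}\epsilon\Bigr)q .$$
On this hyperplane, therefore,
$$\|y\|^2\le(1+2\epsilon)(a^2+b_\ell^2)+2L^2q\le\Bigl(\frac{1+2\epsilon}\omega+\frac{20L^2}{\epsilon}\Bigr)q\le\frac q{16\Delta}.$$
By the min–max principle, $\lambda_{p+1}-\lambda_p\ge\Delta$.

Finally, the $p-1$ diagonal indices together with the index of $b_\ell$ give
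$$\eta_s\le\frac{\omega\sin^2\vartheta}{16}=(1+3\epsilon)(1+\epsilon)\gamma^2\Delta\le(1+\tau)\gamma^2\Delta .$$

**The index $\ell$ is hard to find.** We use a shifted form of Aaronson's distribution [1]. Take $\ell$ uniform and, independently, $z$ standard Gaussian in $\mathbb R^N$. Set
$$\zeta=\operatorname{sgn}z,\qquad\zeta'_j=\sqrt N\,H_{j\ell}\operatorname{sgn}(Hz)_j .$$
Then $\phi=N^{-1}\operatorname{sgn}(Hz)^\top H\operatorname{sgn}(z)\le1$, and
$$\mathbb E\phi=\frac1N\sum_{i,j}H_{ij}\,\frac2\pi\arcsin H_{ij}\ge\frac2\pi .$$
So $\phi\ge\frac14$ with probability greater than $\frac12$.

Suppose an algorithm solves all these instances with $K\le\frac12N^{1/4}$ reads. A correct $\hat u_p$ has an entry of modulus greater than $\frac12$ at $b_\ell$, and a unit vector has at most three such entries.

Simulate the algorithm for at most $K$ reads, answering every read of a column $(y_L)_j$ or $b_j$ as if $j\ne\ell$. Every other column depends on at most one sign in $(\zeta,\zeta')$ and on no other hidden data. List the indices $j$ read in the first way, together with those for which the output exceeds $\frac12$ in modulus at $b_j$. The list has at most $K+3$ members. The true and simulated runs agree until the index $\ell$ is read, so the list contains $\ell$ with probability at least $\frac13$.

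Now fix the algorithm's random choices. The simulation becomes a decision tree of depth at most $K$ on the signs. Given $\ell$, a leaf at depth $j$ prescribes the signs of $j$ distinct coordinates of $(z,Hz)$. Their covariance matrix has unit diagonal and off-diagonal entries of modulus at most $N^{-1/2}$. Its eigenvalues thus lie in $[1-\delta,1+\delta]$, where $\delta=K/\sqrt N$.

Bounding the Gaussian density and integrating over an orthant shows that the leaf has probability at most
$$2^{-j}\Bigl(\frac{1+\delta}{1-\delta}\Bigr)^{j/2}\le2^{-j}e^{2K\delta}\le2\cdot2^{-j}.$$
The numbers $2^{-j}$ sum to one over the leaves. So the list contains $\ell$ with probability at most $2(K+3)/N<\frac13$, a contradiction.

Hence more than $\frac12N^{1/4}\ge d^{k/24}$ reads are needed. ∎

## 5 Proofs of Lemmas

### 5.1 Proof of Lemma 3.1

We drop the index $t$ and mark the next iterate by $+$. Suppose $\varrho=\|x\|\in(0,1]$. Since $x$ is supported in $S_{t+1}$,
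$$\|x^+\|\le\bigl\|(1-\varrho^2/6)x-Bx/6\bigr\|\le\varrho(7-\varrho^2)/6\le1 .$$

The projected direction in (3.1) equals $\varrho(\mu z+h)$, where $h\perp z$, $\|h\|\le1$ and $-1\le\mu\le2$. Hence
$$x^+=\varrho\,(1-\mu/6)(z-\beta h),\qquad\beta=\frac1{6-\mu}\in\Bigl[\frac17,\frac14\Bigr].$$
This gives the formula for $z^+$, and $\|x^+\|\ge\varrho(1-\mu/6)\ge\frac23\varrho$. Since $r^\top h=\|h\|^2$,
$$E^+-E=\frac{-2\beta\|h\|^2+\beta^2h^\top(B-EI)h}{1+\beta^2\|h\|^2}\le-\frac{2\beta(1-\beta)}{1+\beta^2}\|h\|^2\le-\beta\|h\|^2 .$$

For $t\ge t_1$ we have $E\le-\frac38$, so $\|x^+\|\ge\varrho(\frac{17}{16}-\frac{\varrho^2}6)$. This function of $\varrho$ increases on $[0,1]$ and is at least $\frac{49}{48}\varrho$ for $\varrho\le\frac12$. Since $\|x^{(t_1)}\|\ge(\frac23)^{t_1}$ and $(\frac{49}{48})^{20}>\frac32$, we get $\varrho\ge\frac12$ for all $t\ge21t_1$.

The gradient of $F$ is $4(Bx+\|x\|^2x)$, and its Hessian is at most $16I$ on the unit ball. Therefore $F(x^+)\le F(x)-\frac49\varrho^2(\mu^2+\|h\|^2)$, which gives (3.3). ∎

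### 5.2 Proof of Lemma 3.2

Choose the sign of $w$ so that $w^\top z_0\ge\gamma_0$. Define
$$N_t=\prod_{k<t}\sqrt{1+\beta_k^2\|h_k\|^2},\qquad G_t=\prod_{k<t}(1+\beta_k\xi_k),\qquad b_t=N_t\,w^\top z_t .$$
Lemma 3.1 gives $\sum_k\beta_k\|h_k\|^2\le\xi_0\le2$, so $b_t\le N_t\le e^{1/4}<1.3$. It also gives
$$b_{k+1}=(1+\beta_k\xi_k)b_k-N_k\beta_k\,w^\top(h_k+\xi_kz_k).$$

Suppose $\xi_t>\sigma$. Then $\xi_k>\sigma$ for all $k\le t$. Two telescoping estimates hold:
$$\sum_{k<t}\frac{\beta_k\xi_k}{G_{k+1}}=1-\frac1{G_t}\le1,\qquad\sum_{k<t}\frac{\beta_k\|h_k\|^2}{\xi_k}\le\sum_{k<t}\frac{\xi_k-\xi_{k+1}}{\xi_k}\le\log\frac{\xi_0}{\xi_t}\le\log\frac2\sigma .$$
By the Cauchy–Schwarz inequality and $G_{k+1}\ge1$, they imply
$$\sum_{k<t}\frac{\beta_k\|h_k\|}{G_{k+1}}\le\sqrt{\log(2/\sigma)} .$$

Divide the recurrence for $b_k$ by $G_{k+1}$, sum over $k<t$, and apply (3.4). The result is
$$\frac{b_t}{G_t}\ge\gamma_0-1.3\cdot\frac{\gamma_0}{3}\ge\frac{\gamma_0}2 .$$
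Thus $G_t<3/\gamma_0$. On the other hand, $G_t\ge(1+\sigma/7)^t\ge e^{\sigma t/8}$. Hence $t<t_1$. ∎

### 5.3 Proof of Lemma 3.3

Outside $S_t$, the direction used for selection is a positive multiple of $r_t$. The selection rule therefore gives
$$\|r_t-h_t\|_\infty\le\frac{\|h_t\|}{\sqrt m},\qquad\|P_{S_t\cup J}\,r_t\|\le\|h_t\|\quad\text{whenever }|J|\le m .$$

Write $E_w=w^\top Bw$. We have $h_t+\xi_tz_t=(B-\nu_1I)z_t-(r_t-h_t)$. The Cauchy–Schwarz inequality for the semidefinite form $B-\nu_1I$ gives
$$|w^\top(h_t+\xi_tz_t)|\le\sqrt{(E_w-\nu_1)\,\xi_t}+\sqrt{s/m}\,\|h_t\| .$$
This implies (3.4) when $\xi_t>\sigma$. So $\xi_t\le\sigma$ and $E_t\le-\frac38$ for $t\ge t_1$.

For such $t$, decompose $w=az_t+y$ with $y\perp z_t$. The vector $y$ is supported in $S_t\cup\operatorname{supp}w$, so $|r_t^\top y|\le\|h_t\|\|y\|$. Ky Fan's trace inequality [5] gives $y^\top By\ge(\nu_1+\nu_2-E_t)\|y\|^2$. Hence
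$$y^\top(B-E_tI)y\ge(\nu_2-\nu_1-2\xi_t)\|y\|^2\ge2\sigma\|y\|^2 .$$
It follows that
$$E_t-E_w=-2a\,r_t^\top y-y^\top(B-E_tI)y\le2\|h_t\|\|y\|-2\sigma\|y\|^2\le\frac{\|h_t\|^2}{2\sigma}.\tag{5.1}$$

Put $\Phi_t=F(x^{(t)})+E_w^2$, which is at most $2$ for these $t$. Since $0\le-E_t-E_w\le2$,
$$\Phi_t=\mu_t^2+(E_t-E_w)(-E_t-E_w)\le\frac{\mu_t^2+\|h_t\|^2}{\sigma}.$$
By (3.3), $\Phi_{t+1}\le(1-\sigma/9)\Phi_t$ for $t\ge21t_1$, and the lemma follows. ∎

### 5.4 Proofs of Lemmas 3.4 and 3.5

Both proofs use one trace inequality. Let $\Pi$ be an orthogonal projection of rank at most $k$, where $1\le k\le p$. Put $\pi_j=\|\Pi u_j\|^2$ and $\delta=\|(I-\Pi)U_k\|_F^2$. Then $\delta=\sum_{j\le k}(1-\pi_j)\ge\sum_{j>k}\pi_j$. For $c_1\ge\dots\ge c_n\ge0$, this gives
$$\sum_{j\le k}c_j-\sum_jc_j\pi_j\ge(c_k-c_{k+1})\,\delta .\tag{5.2}$$

*Proof of Lemma 3.4.* Let $\Pi$ project onto the range of $X_k$. Split $A+X_kX_k^\top$ by left multiplication with $\Pi$ and $I-\Pi$, and use (5.2) with $c_j=\lambda_j^2$. This gives
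$$\mathcal E(X_k)\ge\|\Pi A+X_kX_k^\top\|_F^2+\Delta\,\|(I-\Pi)U_k\|_F^2,\tag{5.3}$$
which also holds trivially for $k=0$.

Taking $k=i-1$ proves (2). It also gives $\|X_{i-1}X_{i-1}^\top\|\le\frac32$, so $-I\preceq B\preceq I$.

The matrix $B-A$ has rank at most $i-1$, so $\nu_1\le\lambda_i$ and $\nu_2\le\lambda_{i+1}$. Append to $X_{i-1}$ the two lowest eigenvectors of $B$, scaled by $\sqrt{-\nu_1}$ and $\sqrt{-\nu_2}$. Nonnegativity of (2.2) gives
$$(\nu_1^2-\lambda_i^2)+(\nu_2^2-\lambda_{i+1}^2)\le\mathcal E(X_{i-1}).$$
Both brackets are nonnegative, so (2.1) completes the proof of (1).

For (3), let $k\in\{i-1,i\}$. We have $\|\Pi-U_kU_k^\top\|_F^2\le2\|(I-\Pi)U_k\|_F^2$. With (5.3), the Cauchy–Schwarz inequality and $\Delta\le\frac12$, this yields
$$\|X_kX_k^\top+U_kU_k^\top A\|_F^2\le(1+2/\Delta)\,\omega\le\frac{5\omega}{2\Delta}.$$
Subtracting the two cases gives $\|x_ix_i^\top-yy^\top\|_F^2\le10\omega/\Delta$, where $y=\pm\sqrt{-\lambda_i}\,u_i$. Choose the sign so that $x_i^\top y\ge0$. Then
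$$\|x_ix_i^\top-yy^\top\|_F^2\ge\tfrac12\|x_i-y\|^2\|x_i+y\|^2\ge\tfrac14\|x_i-y\|^2 .\qquad∎$$

*Proof of Lemma 3.5.* Part (1) is (5.2) with $c_j=-\lambda_j$ and $\Pi$ the projection onto $\operatorname{span}(w_1,\dots,w_i)$.

Part (2) is an estimate of Weinberger's type [20], and we include a proof. Let $\theta_j=\lambda_j(A_S)$ and $\eta'=\sum_{j<i}(\theta_j-\lambda_j)$. Split $A-\lambda_iI=H_+-H_-$ into positive and negative parts, and put $\kappa=w_i^\top H_-w_i$. Then
$$\Delta\sin^2\angle(w_i,u_i)\le w_i^\top(H_++H_-)w_i=\theta_i-\lambda_i+2\kappa .$$
It suffices to show that $2\kappa\le\eta'$, and we may assume $\kappa>0$.

Let $W=\operatorname{span}(w_1,\dots,w_{i-1})$, with orthogonal projection $\Pi$. By (1), there is $w\in W$ with $U_{i-1}^\top w=U_{i-1}^\top w_i$ and
$$\|w\|^2\le\tfrac98\|U_{i-1}^\top w_i\|^2\le\frac{9\kappa}{8\Delta}.$$
Moreover,
$$\operatorname{tr}(\Pi H_+)\le\sum_{j<i}(\theta_j-\lambda_i)+\operatorname{tr}H_-=\eta' .$$
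Since $w^\top(A-\lambda_iI)w_i=0$, we have $\kappa=w^\top H_-w_i=w^\top H_+w_i$. The Cauchy–Schwarz inequality for $H_+$ gives
$$\kappa^2\le\frac{9\kappa}{8\Delta}\,\eta'\,(\theta_i-\lambda_i+\kappa).$$
Both $\eta'$ and $\theta_i-\lambda_i$ are at most $\Delta/9$. So $\kappa\le(\eta'+\kappa)/8$, that is, $\kappa\le\eta'/7$. ∎

## Appendix A. Proof of Theorem 4.2

The matrix has about $\gamma^{-2}$ blocks, one of which contains $u_1$. Recognizing that block requires nearly $s$ hidden signs per block, and uncovering one sign costs about $\Delta^{-1}$ reads.

**The sign problem.** Fix $k\ge1$ and $\kappa=2^{-5k}$. Let $N$ be a power of two, let $H$ be the normalized Walsh–Hadamard matrix of size $N$, and let $e=N^{-1/2}(1,\dots,1)^\top$. For $\zeta\in\{\pm1\}^{k\times N}$, let $Z_j$ be the diagonal matrix formed from row $j$, and put
$$\phi=e^\top Z_kHZ_{k-1}\cdots HZ_1e .$$
Call $\zeta$ *positive* if $\phi\ge\kappa$, and *negative* if $|\phi|\le\kappa/2$.

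We use the following theorem of Bansal and Sinha [2]. For fixed $k\ge2$, any randomized algorithm that distinguishes positive from negative arrays with error at most $3/8$ queries at least $N^{1-1/k}/\operatorname{polylog}N$ signs. In particular, $K_0=\lfloor N^{1-2/k}\rfloor$ queries do not suffice for large $N$. All constants below depend only on $k$.

**One block.** Fix integers $L,M\ge1$, and give each sign $\zeta_{ji}$ a hidden position $\ell=\ell(j,i)\in\{1,\dots,M\}$. The variables are scalars $a_0,\dots,a_L$ and vectors $y_{lji},y'_{lji}\in\mathbb R^M$ for $1\le l\le L$, $j\le k$, $i\le N$. Let $Y_{lj}\in\mathbb R^N$ have as its $i$-th entry the sum of the entries of $y_{lji}$. Define $Y'_{lj}$ in the same way.

Let $q=q_1/M+q_2$, where
$$q_1=a_0^2+\sum_{l=1}^L\Bigl(\|Y_{l1}-a_{l-1}e\|^2+\sum_{j<k}\|Y_{l,j+1}-HY'_{lj}\|^2+\bigl(\tfrac34\kappa a_l-e^\top Y'_{lk}\bigr)^2\Bigr),$$
$$q_2=\sum_{l,j,i}\Bigl(\|y_{lji}\|^2+\|y'_{lji}\|^2-2\zeta_{ji}(y_{lji})_\ell\,(y'_{lji})_\ell\Bigr).$$
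The matrix of $q$ lies between $0$ and $4I$.

Each summand of $q_2$ equals $(y'_\ell-\zeta y_\ell)^2+\sum_{r\ne\ell}(y_r^2+y_r'^2)$. By the Cauchy–Schwarz inequality,
$$\sum_{l,j}\|Y'_{lj}-Z_jY_{lj}\|^2\le2Mq_2,$$
$$\sum_{l,j,i}\bigl(\|y_{lji}\|^2+\|y'_{lji}\|^2\bigr)\le2\sum_{l,j}\bigl(\|Y_{lj}\|^2+\|Y'_{lj}\|^2\bigr)+3Mq_2 .$$
Write $x$ for the vector of all variables, and let $\psi=4\phi/(3\kappa)$. Following the $2k+1$ approximate equations from $a_{l-1}$ to $a_l$ gives
$$\sum_l(a_l-\psi a_{l-1})^2\le CMq,\qquad\|x\|^2\le C\Bigl(\sum_la_l^2+Mq\Bigr).$$

If $\zeta$ is negative, then $|\psi|\le\frac23$, and we solve the recurrence forward from $a_0^2\le Mq$. If $\zeta$ is positive, then $\psi\ge\frac43$, and we solve it backward from $a_L$. Summing geometric series, we find $C_1\ge1$, independent of $L$, such that
$$\|x\|^2\le C_1Mq\quad\text{(negative)},\qquad\|x\|^2\le C_1(a_L^2+Mq)\quad\text{(positive)}.\tag{A.1}$$

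In the positive case, take $a_l=\psi^{l-L}$. Put the vectors $y,y'$ on their hidden positions so that every term of $q$ except $a_0^2/M$ vanishes. This trial vector has at most $4kNL$ nonzeros and Rayleigh quotient at most $(9/16)^L/M$.

**The instance.** Choose
$$M=\Bigl\lfloor\frac1{16C_1\Delta}\Bigr\rfloor,\qquad R=\Bigl\lfloor\frac1{2C_1\gamma^2}\Bigr\rfloor,\qquad L=\Bigl\lceil\log_{16/9}\frac{4C_1\Delta}\eta\Bigr\rceil,$$
and let $N$ be the largest power of two not exceeding $s/(4kL)$. For small $c$, we have $M\ge1$ and $R\ge4$, and $N$ is large and comparable to $\bar s$.

Let $Q$ be the direct sum of $R$ blocks, exactly one of them positive, and set $A=-I+Q/8$. Let $v_1$ equal $R^{-1/2}$ at the coordinate $a_L$ of each block and zero elsewhere.

The trial vector shows that $\eta_s\le(9/16)^L/(8M)\le\eta$, and that the lowest eigenvalue of $Q$ is at most $1/(2C_1M)$. By (A.1) and the min–max principle, the second is at least $1/(C_1M)$. So $A$ has gap at least $\Delta$. Again by (A.1), $u_1$ lies in the positive block and has $a_L^2\ge1/(2C_1)$. Hence $|v_1^\top u_1|\ge\gamma$.

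A correct output *names* the positive block, as the one carrying more than half of its squared norm.

**The cost of a sign.** A read reveals only whether one position is the hidden position of one sign, and the value of that sign if so. In the latter case we say that the sign is *opened*.

Take the hidden positions independent and uniform, and consider a run of at most $K$ reads. At most $2K/M$ signs are tested $M/2$ times or more. A test on an unopened sign with fewer than $M/2$ earlier tests succeeds with conditional probability at most $2/M$. So at most $4K/M$ signs are opened in expectation.

**Deterministic algorithms.** Take $k=1$, so that $\phi$ is the mean of the signs. Suppose $K<MRN/32$ reads suffice. Run the algorithm, stopped after $K$ reads, with $\phi=0$ in every block. For some choice of positions it opens fewer than $RN/8$ signs.

Then some block that it does not name has fewer than $N/4$ opened signs. Change all unopened signs of that block to $+1$. The block becomes positive and the run is unchanged, so the algorithm fails on a valid instance. Therefore $K\ge MRN/32$, which is of order $\bar s/(\gamma^2\Delta)$.

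**Randomized algorithms.** Take $k\ge2/\tau$, and suppose $K\le MRK_0/32$ reads suffice. Let $\mathcal D$ be any distribution on negative arrays.

Given an unknown array $\zeta$, place it in a uniformly random block. Fill the other blocks independently from $\mathcal D$, draw the hidden positions, and simulate the algorithm for at most $K$ reads. Accept if it names the block of $\zeta$, or if it is about to open more than $K_0$ signs of that block. This test queries at most $K_0$ signs of $\zeta$, and it accepts every positive array with probability at least $\frac23$.

If $\zeta$ is drawn from $\mathcal D$, the chosen block is independent of the matrix. By Markov's inequality, the test then accepts with probability at most
$$\frac1R+\frac{4K}{MRK_0}\le\frac38 .$$

The randomized $K_0$-query tests that accept every positive array with probability at least $\frac23$ form a compact convex set. Since $\mathcal D$ was arbitrary, the minimax principle [7] gives one such test that accepts every negative array with probability at most $\frac38$. This contradicts the theorem of Bansal and Sinha. Hence $K>MRK_0/32\ge c\,\bar s^{\,1-\tau}/(\gamma^2\Delta)$. ∎
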